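# Corralling Reinforcement Learning Models at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider corralling in episodic reinforcement learning. The learner receives $M$ classes of value functions, each with a claimed Bellman rank, and should do almost as well as if it knew which claim is true. Existing corralling methods square the complexity of the correct model. We remove the square. If some class contains the optimal action-value function and has Q-type Bellman rank $d$, our regret over $T$ episodes of length $H$ is $\tilde O(d\sqrt{MHT})$, plus a term polylogarithmic in $T$. For nested linear MDPs of unknown dimension, the leading term is minimax optimal in $d$, $H$ and $T$ up to logarithms. The size of the class enters only the additive term, and we show that it enters with the best possible exponent.

## 1 Introduction

Corralling asks a single learner to compete with the best of several learners, each built on its own model of the environment. Its main use is model selection. Consider an advertising platform that interacts with each user over a session of several steps. The platform can describe a user with a short list of features or a long one. A short list is learned quickly but may be inadequate, and the only way to find out is to try policies that look worse under it.

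Suppose that the $m$-th model, when correct, permits regret $d_m\sqrt T$. General corralling methods then guarantee about $d_*^2\sqrt T$, where $d_*$ is the complexity of the smallest correct model. This is the rate that Arora, Marinov and Mohri (2021, Theorem 7.1) obtain for linear bandits with infinitely many actions, unless a gap assumption holds. We ask whether $d_*\sqrt T$ is attainable without such an assumption, and we ask it for reinforcement learning with general function approximation.

**Related work.** Corralling was introduced by Agarwal et al. (2017). Regret balancing (Pacchiano et al., 2020; Cutkosky et al., 2021) applies to Markov decision processes (MDPs) and gives the $d_*^2\sqrt T$ rate there. Lee et al. (2021) obtain regret of order $T^{2/3}$, and Ghosh et al. (2021) obtain oracle rates when the classes are separated. For contextual bandits, Foster et al. (2019) showed that testing a model can be cheaper than learning it, a principle that we also follow. Marinov and Zimmert (2021) proved that oracle rates are impossible for general contextual bandit classes. Zhu and Nowak (2022) proved that the finite-action rate $\sqrt{d_*T}$ cannot be attained adaptively in linear bandits. Neither result excludes $d_*\sqrt T$.

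For a known class $\mathcal F$ of small Bellman rank, the basic method is the optimistic elimination of Jiang et al. (2017). We use the Q-type rank of Jin et al. (2021) and Du et al. (2021). Under realizability alone, Jin et al. find an $\varepsilon$-optimal policy with $\tilde O(d^2H^3\ln|\mathcal F|/\varepsilon^2)$ episodes. If the class is also closed under Bellman backups, they obtain regret $\tilde O(H\sqrt{dT\ln|\mathcal F|})$. For linear MDPs (Jin et al., 2020) of known dimension, with rewards in $[0,1/H]$, the minimax leading term is $d\sqrt{HT}$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

We borrow three further devices:

- Dong et al. (2020) turn elimination into a $\sqrt T$ regret bound by evaluating policies at adaptively chosen precision.
- Subtracting a reference value function, and summing variances along an episode, come from tabular reinforcement learning (Azar et al., 2017; Zhang et al., 2020).
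- Inspecting many items coarsely and a few items finely is Levin's work investment strategy (see Goldreich, 2014).

**Contributions.** In Section 3, we show that the size of the correct class $\mathcal F$ must cost at least $\ln|\mathcal F|$ when the class is known, and $\ln^2|\mathcal F|$ when it is not. In Section 4, we give an algorithm whose regret is $\tilde O(d_*\sqrt{MHT})$ plus an additive term with exactly these exponents. It needs no completeness, gap or coverage assumption. To our knowledge, a leading term free of $\ln|\mathcal F|$ is new even for $M=1$. In Section 5, we deduce the minimax rate for linear MDPs of unknown dimension.

The results are statistical. The algorithm has access to the classes themselves, rather than to black-box learners, and it enumerates them.

## 2 Preliminaries

An episode starts at a fixed state $s_1$ and generates $(s_h,a_h,r_h)_{h\le H}$. States and actions are arbitrary, subject to the usual measurability conditions. Rewards are nonnegative and sum to at most $1$ along any trajectory, wherever it starts. Let $J(\pi)$ be the expected return of policy $\pi$. Let $Q_h^*,V_h^*$ be the optimal value functions and $V^*=V_1^*(s_1)$. A learner that plays $\pi^{(t)}$ in episode $t$ has regret
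$$R(T)=\sum_{t=1}^T\big(V^*-J(\pi^{(t)})\big).$$

A *candidate* $f$ consists of $[0,1]$-valued functions $Q_{f,1},\dots,Q_{f,H}$ and a deterministic policy $\pi_f$ that is greedy for them. Put $V_{f,h}(s)=\max_aQ_{f,h}(s,a)$, $V_{f,H+1}=0$ and $v_f=V_{f,1}(s_1)$. The temporal difference and the average Bellman error are
$$\ell_{f,h}=Q_{f,h}(s_h,a_h)-r_h-V_{f,h+1}(s_{h+1})\in[-2,1],\qquad \mathcal E_h(f,\pi)=\mathbb E_\pi[\ell_{f,h}].$$
Telescoping gives
$$v_f-J(\pi_f)=\sum_{h}\mathcal E_h(f,\pi_f).\tag{1}$$

The learner is given $T\ge2$ and *models* $(\mathcal F_m,d_m)$, $m\in[M]$. Each $\mathcal F_m$ is a finite nonempty set of candidates and each $d_m$ is a positive integer. We assume that $d_m$ and $|\mathcal F_m|$ are nondecreasing in $m$. The classes need not be nested. Let $\Pi$ be the set of greedy policies of all candidates in all models.

**Definition 2.1.** A candidate $f$ is *exact* if $\|Q_{f,h}-Q_h^*\|_\infty\le T^{-2}$ for all $h$. Model $m$ is *valid* if $\mathcal F_m$ contains an exact candidate and, for each $h$, the matrix $(\mathcal E_h(f,\pi))_{f\in\mathcal F_m,\,\pi\in\Pi}$ has rank at most $d_m$.

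No factorization of these matrices is known to the learner, and nothing is assumed about invalid models. I.i.d. initial states are covered by adding a dummy first step whose value ranges over a grid. That step has rank at most one.

**Notation.** We write $[n]=\{1,\dots,n\}$, $L=\lceil4\ln T\rceil$ and $Y_h=r_h+\dots+r_H$. For a vector $u$, let $\|u\|_i^2=\sum_{j\le i}u(j)^2$. The notation $O$ hides universal constants, and $\tilde O$ also hides powers of $L$.

## 3 Lower bounds in terms of the class size

We first determine what can be hoped for. Even at constant rank, a large class can hide its good candidate for about $\ln|\mathcal F|$ episodes. A learner that must also do well under a trivial model may be unable to afford those episodes.

**Theorem 3.1.** *Let $N\ge e^{10}$, $\kappa=\lfloor(\ln N)/10\rfloor$, $T\ge\kappa$ and $H=2$. There are models $(\mathcal F_1,1)$ and $(\mathcal F_2,3)$, with $|\mathcal F_1|=1$ and $|\mathcal F_2|=N$, such that every algorithm satisfies the following.*

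1. *$\mathbb E[R(T)]\ge\kappa/8$ on some MDP for which model 2 is valid.*
2. *If $\mathbb E[R(T)]\le\kappa/16$ whenever model 1 is valid, then $\mathbb E[R(T)]\ge(T-\kappa)/8$ on some MDP for which model 2 is valid.*

The proof is in Appendix A. Suppose an algorithm guarantees $\tilde O(\sqrt T+\ln^p|\mathcal F_m|)$ whenever model $m$ of this pair is valid. Take $\ln N$ larger than $\sqrt T$ by a sufficient polylogarithmic factor. The second statement then forces linear regret, so $p\ge2$.

## 4 Corralling with audited least squares

Optimistic elimination finds a $\Delta$-optimal policy in model $m$ after examining $\tilde O(d_mH)$ policies. Three observations reduce the cost of examining them.

First, the returns of a nearly optimal policy are nearly unbiased for $Q^*$ and $V^*$. Regression on these returns leaves only candidates whose temporal differences are close to one another. The differences between their Bellman errors are then cheap to estimate, even in a very large class. Only one number per policy and step remains expensive: the Bellman error of a reference candidate.

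Second, a smaller model $k$ can denoise these numbers. If it is valid, least squares within it needs $\tilde O(d_k/\Delta^2)$ episodes per policy, where model $m$ would need $\tilde O(d_m/\Delta^2)$.

Third, the denoised numbers can be audited with $\tilde O(1/\Delta^2)$ episodes per policy on average. A failed audit refutes model $k$. After a successful audit, the search in model $m$ is sound even if model $k$ is invalid.

The search therefore costs regret $\tilde O(d_kd_mH/\Delta)$. At the accuracy $\Delta\approx d_m\sqrt{H/T}$ that model $m$ requires, this is $\tilde O(d_k\sqrt{HT})$, however large $d_m$ is.

### 4.1 Algorithm and the main result

The basic unit is a *trial*. Its inputs are indices $k\le m$, an accuracy $\Delta\in\{1,\frac12,\frac14,\dots\}$ and a lower bound $b$ on $V^*$. Let $n$ be the least power of $4$ exceeding $40000\,d_mHL^3$, and set
$$\epsilon=\frac1{100n},\qquad\lambda=L+\ln|\mathcal F_k\cup\mathcal F_m|.$$
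The trial builds a list of at most $n$ policies $\pi_j$ with scales $c_j\in[\Delta,1]$. It uses four routines, each of which plays fresh episodes.

**SCALE$(f)$.** For $c=1,\frac12,\dots,\Delta$, play $\pi_f$ for $L/c^2$ episodes and let $\hat J$ be their average return. Return $c$ as soon as $v_f-\hat J\ge2c$. If this never happens, return *pass*.

**SCREEN$(j)$.** Play $\pi_j$ for $\lceil10^4H\lambda/(\epsilon^2c_j)\rceil$ episodes, and let $\hat{\mathbb E}$ denote the average over them. Each $f\in\mathcal F_k\cup\mathcal F_m$ makes $2H$ forecasts: both $Q_{f,h}(s_h,a_h)$ and $V_{f,h}(s_h)$ forecast $Y_h$. Let $\mathcal S_j$ contain the candidates whose empirical mean squared error, for every forecast, is within $32c_j$ of the smallest one for that forecast.

If $\mathcal F_k\cap\mathcal S_1\cap\dots\cap\mathcal S_j$ is empty, the trial *rejects* and ends. Otherwise, let $\bar f_j$ minimize $\sum_h\hat{\mathbb E}[\ell_{f,h}^2]$ over $\mathcal S_j$, and define
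$$\sigma_{j,h}^2=2\hat{\mathbb E}[\ell_{\bar f_j,h}^2]+\frac1H,\qquad p_{f,h}(j)=\frac{\hat{\mathbb E}[\ell_{\bar f_j,h}-\ell_{f,h}]}{c_j\sigma_{j,h}},\qquad z_h(j)=\frac{\mathcal E_h(\bar f_j,\pi_j)}{c_j\sigma_{j,h}}.$$
The number $z_h(j)$ is unknown, and $p_{f,h}(j)$ is the value that $f$ predicts for it.

**MEASURE$(j,\eta)$.** Play $\pi_j$ for $\lceil8L((\eta c_j)^{-2}+H)\rceil$ episodes. For each $h$, return the average of $\ell_{\bar f_j,h}/(c_j\sigma_{j,h})$ as an estimate of $z_h(j)$.

**AUDIT.** This routine checks the fitted vectors $\hat z_h^i\in\mathbb R^i$ computed in Algorithm 1. At level $l=0$, select every index in $[n]$. At each level $l=1,\dots,\log_4n$, select $n4^{-l}$ independent uniform indices from $[n]$. For each selection $j$ that belongs to the list, call MEASURE$(j,2^{-l})$.

The selection is a *flag* for $(i,h)$ if $j\le i$ and its estimate of $z_h(j)$ differs from $\hat z_h^i(j)$ by more than $2\cdot2^{-l}$. The trial *rejects* if some $(i,h)$ has a flag at level $0$, or at least $3L$ flags at a single level $l\ge1$.

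> **Algorithm 1: TRIAL$(k,m,\Delta,b)$**
>
> For $i=1,\dots,n$:
> 1. Let $\mathcal C_i$ be the set of $f\in\mathcal F_m\cap\bigcap_{j<i}\mathcal S_j$ with $v_f\ge b-\Delta$ and $\|p_{f,h}-\hat z_h^{i-1}\|_{i-1}\le19L$ for all $h$. If it is empty, leave the loop.
> 2. Choose $f_i\in\mathcal C_i$ with the largest $v_f$ and call SCALE$(f_i)$. On *pass*, record $(\pi_{f_i},\,v_{f_i}-3\Delta)$ and leave the loop. Otherwise append $\pi_i=\pi_{f_i}$ to the list, with the returned scale $c_i$.
> 3. Call SCREEN$(i)$. Let $(y_h(i))_h$ be the output of MEASURE$(i,(100d_kL)^{-1/2})$.
> 4. For each $h$, choose $g\in\mathcal F_k\cap\bigcap_{j\le i}\mathcal S_j$ minimizing $\|y_h-p_{g,h}\|_i$, and set $\hat z_h^i=(p_{g,h}(j))_{j\le i}$.
>
> Call AUDIT. Unless it rejects, return the recorded pair, if there is one.

Model $m$ is searched down to the accuracy
$$\Delta_m=400\,d_m\sqrt{MHL^5/T}.$$

> **Algorithm 2: Corralling with audits** (stopped after $T$ episodes)
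>
> Set $k=1$ and $b=0$, and let $\hat\pi$ be any policy.
>
> For each phase $\Delta=1,\frac12,\dots$ with $\Delta\ge\Delta_1$, and each $m$ with $\Delta_m\le\Delta$, repeat while $k\le m$:
> 1. Call TRIAL$(k,m,\Delta,b)$.
> 2. If it rejects, increase $k$ by one.
> 3. Otherwise move on to the next $m$, after setting $(\hat\pi,b)=(\pi,b')$ if the trial returned a pair $(\pi,b')$ with $b'>b$.
>
> After the last phase, play $\hat\pi$.

**Theorem 4.1.** *Let $B_m=Md_m^3H^4L^{11}\ln(e|\mathcal F_m|)$, and suppose that model $m^*$ is valid. With probability at least $1-1/T$, Algorithm 2 satisfies*
$$R(T)=O\Big(d_{m^*}\sqrt{MHTL^5}+B_M\Big).$$
*If the models with $B_m>\sqrt T$ are deleted beforehand, then with the same probability*
$$R(T)=O\Big(d_{m^*}\sqrt{MHTL^5}+B_{m^*}^2\Big).$$

The proof is in Appendix B. Both bounds also hold in expectation, since $R(T)\le T$. The second depends on the other models only through their number. For a single realizable class of rank $d$, the first reads
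$$R(T)=\tilde O\big(d\sqrt{HT}+d^3H^4\ln(e|\mathcal F|)\big).$$

### 4.2 Discussion of the tightness of the bounds

Zhou et al. (2021) prove a lower bound $\Omega(d\sqrt{H^3T})$ for linear MDPs with rewards in $[0,1]$, when $d$ and $H$ exceed small constants and $T$ exceeds a polynomial in them. In our normalization this is $\Omega(d\sqrt{HT})$. The leading term is therefore optimal in $d$, $H$ and $T$ up to logarithms, even for a known model.

The factor $\sqrt M$ is needed already for $d=H=1$. To see this, let model $m$ be the $M$-armed bandit instance of Auer et al. (2002) in which arm $m$ is best. Theorem 3.1 shows that the exponents of $\ln|\mathcal F|$ in both additive terms are optimal. We do not claim that the powers of $d$, $H$ and $M$ in those terms are optimal.

The Q-type rank cannot be replaced by the V-type rank of Jiang et al. (2017). Every contextual bandit class has V-type rank one, so the lower bounds of Marinov and Zimmert (2021) apply to that notion.

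## 5 Model selection for linear MDPs

Let $\phi(s,a)$ be a known sequence of features, and assume that linear functions of finitely many features attain their maximum over the actions. The MDP is *linear of dimension $d_*$* if, for every $h$ and every bounded $V$, the function
$$(s,a)\mapsto\mathbb E[r_h+V(s_{h+1})\mid s_h=s,\ a_h=a]$$
is linear in the first $d_*$ features.

**Theorem 5.1.** *There is an algorithm, given only $\phi$, $H$ and $T$, whose regret on every linear MDP of dimension $d_*$ satisfies*
$$\mathbb E[R(T)]=\tilde O\big(d_*\sqrt{HT}+d_*^8H^{10}\big).$$
*The same bound is attainable if we assume only that each $Q_h^*$ is linear in the first $d_*$ coordinates of $\phi$, and each $V_h^*$ is linear in the first $d_*$ coordinates of a known state feature sequence $\psi$.*

The proof is in Appendix C. With rewards in $[0,1]$ at every step, the leading term becomes the familiar $d_*\sqrt{H^3T}$. Linear bandits with i.i.d. contexts and bounded rewards are the case of one step preceded by a dummy step.

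## 6 Conclusion

For classes of small Q-type Bellman rank, neither the size of the correct class nor ignorance of its rank changes the leading term of the regret, up to logarithms. It remains open whether a polynomial-time algorithm achieves this for linear MDPs, and how small the additive term can be for them. Linear mixture MDPs need not have small Q-type rank and are not covered.

## A Proof of Theorem 3.1

**The MDPs.** The first action lies in $\{0,1,\dots,N\}$. Action $0$ pays $3/4$ and leads to a state with no further reward. An action $a\in[N]$ is *risky*: it pays nothing and leads to a state $x\in\{0,1\}^N$. The learner then guesses a bit and receives $1$ if the guess equals a label $w$.

Fix $\theta\in[0,1]^N$. In $\mathcal M_{0,\theta}$, the bits $x_f$ are independent with means $(\theta_f-\theta_a)^2/2$, and $w$ is an independent fair bit. For $I\in[N]$, the MDP $\mathcal M_{I,\theta}$ is the same, except that $x_I$ is a fair bit and $w=x_I$.

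**The models.** The optimal action-value function of $\mathcal M_{0,\theta}$ does not depend on $\theta$. Let it be the only member of $\mathcal F_1$, so that model 1 is valid in every $\mathcal M_{0,\theta}$.

The class $\mathcal F_2$ has one candidate for each $f\in[N]$. It assigns $3/4$ to action $0$, zero to the state that follows, and $1$ to each risky action. In state $x$, it assigns $1$ to the guess $x_f$ and $0$ to the other guess. Its greedy policy plays $a=f$ and guesses $x_f$.

In $\mathcal M_{I,\theta}$, candidate $I$ equals $Q^*$, and all first-step Bellman errors of $\mathcal F_2$ vanish. For $f\ne I$, the second-step error is:

- $0$ under the policy of $\mathcal F_1$;
- $-1/2$ under $\pi_I$;
- $\frac12-\frac12(\theta_f-\theta_a)^2$ under $\pi_a$ with $a\ne I$, because that policy always guesses $0$.

Each column is thus a polynomial of degree at most two in $\theta_f$, apart from the zero row $I$. Hence model 2 is valid.

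**Change of measure.** Draw $\theta$ uniformly. Add to the history the labels, and the value $\theta_a$ whenever a risky action $a$ is chosen. Let $P_0$ and $P_I$ be the resulting laws of the history. Let $q(\cdot\,;u,v)$ be the Bernoulli mass function with mean $(u-v)^2/2$, and define
$$\Lambda_I=\frac{\prod_t\mathbf 1\{x_{t,I}=w_t\}}{\int_0^1\prod_tq(x_{t,I};u,\theta_{a_t})\,du}.$$
The products run over those of the first $\kappa$ risky episodes that precede the first use of action $I$. On histories with at most $\kappa$ risky episodes and no use of $I$, we have $\Lambda_I=dP_I/dP_0$.

We have $q(\cdot\,;u,v)\ge(u-v)^2/2$ and $\int_0^1\ln((u-v)^2/2)\,du\ge-2-3\ln2>-5$. Jensen's inequality gives $\Lambda_I\le e^{5\kappa}\le\sqrt N$.

Under $P_0$, the parameters of unused actions are conditionally independent given the history, because the likelihood factorizes over them. Condition on the past and on $a_t,\theta_{a_t},w_t$. Episode $t$ multiplies $\Lambda_I$ either by $1$, or by $\mathbf 1\{x_{t,I}=w_t\}$ divided by its conditional mean. These multipliers have mean one and are independent across $I$. Therefore $\mathbb E_0\Lambda_I=1$ and $\mathbb E_0[\Lambda_I\Lambda_{I'}]=1$ for $I\ne I'$. It follows that $N^{-1}\sum_I\Lambda_I$ has variance at most $N^{-1/2}$.

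Let $\varphi\in[0,1]$ be a function of the history that vanishes when there are more than $\kappa$ risky episodes. Discarding the at most $\kappa$ indices $I$ that were used gives
$$\frac1N\sum_I\mathbb E_I\varphi\ \ge\ \mathbb E_0\varphi-N^{-1/4}-\kappa N^{-1/2}\ \ge\ \mathbb E_0\varphi-\frac18.\tag{2}$$

**Regret.** For the first statement, apply (2) to the first $\kappa$ episodes, with $\varphi$ equal to one minus their average return. Then $\mathbb E_0\varphi\ge1/4$. Under $P_I$ the expected regret of these episodes is $\kappa\,\mathbb E_I\varphi$, whose average over $I$ is at least $\kappa/8$.

For the second, a risky episode costs $1/4$ under $P_0$, so their expected number is at most $\kappa/4$. Let $\varphi$ indicate that there are at most $\kappa$ of them. Markov's inequality gives $\mathbb E_0\varphi\ge3/4$, so the left side of (2) is at least $5/8$. Under $P_I$, each use of action $0$ costs $1/4$. The average regret is therefore at least $(T-\kappa)/8$.

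In both cases some pair $(I,\theta)$ has regret at least the average. ∎

## B Proof of Theorem 4.1

We let Algorithm 2 finish all its phases, even beyond episode $T$, and bound the regret of the first $T$ episodes. Every trial has $\Delta_m\le\Delta\le1$. Since $n\le160000\,d_mHL^3$, this implies
$$T\ge160000H,\qquad d_mMnL^2\le T,\qquad c_j\sigma_{j,h}\ge\Delta/\sqrt H\ge T^{-1/2},\qquad2T^{-3/2}\le\epsilon.\tag{3}$$
There are at most $L-1$ phases and $M$ rejections, hence at most $ML$ trials.

Call a trial *warm* if $0\le V^*-b\le8\Delta$. Define the normalized errors
$$e_{f,h}(j)=\frac{\mathcal E_h(f,\pi_j)}{c_j\sigma_{j,h}}.$$
An exact candidate has $|\mathcal E_h|\le2T^{-2}$, and so $|e_{f,h}(j)|\le\epsilon$ by (3).

We use Bernstein's inequality in the following form. If $|X-\mathbb EX|\le K$, then with probability at least $1-2e^{-x}$ the mean of $N$ independent copies of $X$ is within $\sqrt{2x\operatorname{Var}(X)/N}+Kx/N$ of $\mathbb EX$. Probabilities concerning a routine are conditional on the history before its call.

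### B.1 Auxiliary lemmas

**Lemma B.1.** *With probability at least $1-2Le^{-L}$, SCALE$(f)$ has the following properties. If it reaches level $c$, then $v_f-J(\pi_f)\le6c$. If it returns $c$, then $v_f-J(\pi_f)\ge c$. If it passes, then $v_f-J(\pi_f)\le3\Delta$.*

*Proof.* By Hoeffding's inequality, $|\hat J-J(\pi_f)|\le c$ at every level with the stated probability. A stop at level $c$ then implies $v_f-J(\pi_f)\ge c$, and the absence of a stop implies $v_f-J(\pi_f)\le3c$. The first claim follows by considering level $2c$, and is trivial for $c=1$. ∎

Since $v_{f_i}\ge b-\Delta$, every policy $\pi$ that a trial plays at level or scale $c$ then satisfies
$$V^*-J(\pi)\le V^*-b+7c.\tag{4}$$
In a warm trial this is at most $15c$.

**Lemma B.2.** *Let $\pi\in\Pi$ have value functions $V_h^\pi$, and let $\ell_h^*$ be the temporal difference of $Q^*$. Then*
$$\mathbb E_\pi[V_h^*(s_h)-V_h^\pi(s_h)]\le V^*-J(\pi)\qquad\text{and}\qquad\sum_h\mathbb E_\pi[(\ell_h^*)^2]\le6.$$

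*Proof.* Let $g_h=V_h^*(s_h)-Q_h^*(s_h,a_h)\ge0$ and $G=\sum_hg_h$. The $\ell_h^*$ are martingale differences, and
$$\sum_{h'\ge h}\ell_{h'}^*=V_h^*(s_h)-Y_h-\sum_{h'\ge h}g_{h'}.$$
Thus $\mathbb E_\pi[\sum_{h'\ge h}g_{h'}\mid s_h]=V_h^*(s_h)-V_h^\pi(s_h)\le1$. Taking expectations and comparing with $h=1$ proves the first claim.

Also $G^2\le2\sum_hg_h\sum_{h'\ge h}g_{h'}$, so $\mathbb E_\pi G^2\le2\mathbb E_\pi G\le2$. By orthogonality,
$$\sum_h\mathbb E_\pi[(\ell_h^*)^2]=\mathbb E_\pi(V^*-Y_1-G)^2\le2+2\mathbb E_\pi G^2\le6.\qquad∎$$

**Lemma B.3.** *Suppose that $V^*-J(\pi_j)\le15c_j$ and that $\mathcal F_k\cup\mathcal F_m$ contains an exact candidate. With probability at least $1-10He^{-L}$, all exact candidates of $\mathcal F_k\cup\mathcal F_m$ belong to $\mathcal S_j$ and, unless SCREEN$(j)$ rejects,*
$$|z_h(j)-p_{f,h}(j)-e_{f,h}(j)|\le\epsilon\quad\text{for all }f\in\mathcal S_j\text{ and all }h,\tag{5}$$
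$$\mathbb E_{\pi_j}[\ell_{\bar f_j,h}^2]\le\sigma_{j,h}^2\quad\text{for all }h,\qquad\sum_h\sigma_{j,h}^2\le25.\tag{6}$$

*Proof.* Write $c=c_j$ and $\mathbb E=\mathbb E_{\pi_j}$. Let $\alpha$ be $\lambda$ divided by the number of episodes, so that $\alpha\le\epsilon^2c/(10^4H)$.

Fix one of the $2H$ forecasts, with target $Y_h$. Let $P_f$ be the forecast of $f$ and $P_*$ the corresponding forecast of the optimal value functions. Put
$$D_f=P_f-P_*,\qquad X_f=(P_f-Y_h)^2-(P_*-Y_h)^2.$$
Apply Bernstein's inequality with $x=\lambda$ to all the variables $X_f$, $D_f$ and $\ell_{f,h}^2$. There are $5H$ per candidate, so all the bounds hold with the stated probability.

The bias $P_*-\mathbb E[Y_h\mid s_h]$ lies between $0$ and $V_h^*(s_h)-V_h^{\pi_j}(s_h)$. By Lemma B.2 its mean is at most $15c$. Since $X_f=D_f^2+2D_f(P_*-Y_h)$ and $|D_f|\le1$, we get $\mathbb EX_f\ge\mathbb ED_f^2-30c$. Moreover $|X_f|\le\min(1,2|D_f|)$, so
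$$\hat{\mathbb E}X_f\ge\mathbb EX_f-\sqrt{8\alpha\,\mathbb ED_f^2}-2\alpha\ge\tfrac12\mathbb ED_f^2-30c-6\alpha\ge\tfrac12\mathbb ED_f^2-31c.$$
An exact candidate has $\hat{\mathbb E}X_f\le2T^{-2}\le c$, and therefore belongs to $\mathcal S_j$. Every $f\in\mathcal S_j$ then has $\hat{\mathbb E}X_f\le33c$, which gives $\mathbb ED_f^2\le128c$. For such $f$,
$$|(\hat{\mathbb E}-\mathbb E)D_f|\le16\sqrt{c\alpha}+2\alpha\le\frac{\epsilon c}{4\sqrt H}.$$
The difference $\ell_{\bar f_j,h}-\ell_{f,h}$ is a signed sum of at most four such variables. Since $\sigma_{j,h}\ge H^{-1/2}$, this proves (5).

Finally, $\ell_{f,h}^2\in[0,4]$ has variance at most $4\mathbb E\ell_{f,h}^2$, so
$$|(\hat{\mathbb E}-\mathbb E)\ell_{f,h}^2|\le\tfrac12\mathbb E\ell_{f,h}^2+8\alpha\le\tfrac12\mathbb E\ell_{f,h}^2+\tfrac1{2H}.$$
This proves the first part of (6). For an exact $f$, Lemma B.2 gives $\sum_h\mathbb E\ell_{f,h}^2\le6+8HT^{-2}\le7$, and hence $\sum_h\hat{\mathbb E}\ell_{f,h}^2\le11$. By the choice of $\bar f_j$, we obtain $\sum_h\sigma_{j,h}^2\le23$. ∎

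**Lemma B.4.** *Suppose that (6) holds and $\eta\le1$. For each $h$, the error $\xi$ of MEASURE$(j,\eta)$ satisfies $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$ and $\mathbb P(|\xi|>\eta)\le2e^{-L}$.*

*Proof.* The estimate is unbiased. The number of episodes is at least $8L/(\eta c_j)^2$, which gives the variance bound. It is also at least $6L\sqrt H/(\eta c_j)$. Each of the two terms in Bernstein's inequality for $\ell_{\bar f_j,h}$, with $K=3$ and $x=L$, is therefore at most $\eta c_j\sigma_{j,h}/2$. ∎

We say that a call of SCALE, SCREEN or MEASURE *fails* if the hypotheses of its lemma hold but its high-probability conclusion does not.

### B.2 Denoising and auditing

**Lemma B.5.** *Consider a warm trial in which model $k$ is valid. The probability that no call fails, and yet $\|z_h-\hat z_h^i\|_i>1$ for some $i$ and $h$, is at most $He^{-L}$.*

*Proof.* Fix $h$, and put $\eta=(100d_kL)^{-1/2}$ and $\xi=y_h-z_h$. The functions $\mathcal E_h(g,\cdot)$ on $\Pi$, for $g\in\mathcal F_k$, are bounded by $2$ and lie in a space of dimension at most $d_k$. They have a $T^{-2}$-cover in the supremum norm of size at most $(1+4T^2)^{d_k}\le e^{d_kL}$. This cover depends on the MDP but not on the data. Each of its elements $W$ defines a sequence
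$$w(j)=\frac{W(\pi_j)}{c_j\sigma_{j,h}},$$
and $w(j)$ is determined before $y_h(j)$ is measured.

Let $\tilde\xi(j)=\xi(j)\mathbf 1\{|\xi(j)|\le\eta\}$, replaced by zero if (6) is false for $j$. By Lemma B.4 and the Cauchy–Schwarz inequality, its conditional mean has absolute value at most $\sqrt{2e^{-L}}\le\epsilon$. Hoeffding's lemma bounds the conditional expectation of $e^{t\tilde\xi(j)}$ by $\exp(|t|\epsilon+t^2\eta^2/2)$.

Take $t=-w(j)/(8\eta^2)$. Apply the maximal inequality for nonnegative supermartingales at level $e^{2d_kL}$, and take a union bound over the cover. With probability at least $1-e^{-L}$, for all $w$ and $i$,
$$-2\sum_{j\le i}w(j)\tilde\xi(j)\le\sum_{j\le i}\Big(2\epsilon|w(j)|+\frac{w(j)^2}8\Big)+32\eta^2d_kL\le\frac{\|w\|_i^2}4+8n\epsilon^2+0.32.\tag{7}$$

Suppose that (7) holds and no call fails. Then $\tilde\xi=\xi$ and $|\xi(j)|\le1$. Restrict all vectors to $[i]$. Let $g^\circ\in\mathcal F_k$ be exact, and put $u=z_h-\hat z_h^i$ and $u^\circ=z_h-p_{g^\circ,h}$. By (3) and (5), $\|u^\circ\|_\infty\le2\epsilon$, and some $w$ from the cover satisfies $\|u-w\|_\infty\le2\epsilon$.

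The candidate $g^\circ$ survives every screening, so the least squares property gives $\|u+\xi\|_i\le\|u^\circ+\xi\|_i$. Expanding,
$$\|u\|_i^2\le-2\langle w,\xi\rangle+2\langle w-u+u^\circ,\xi\rangle+\|u^\circ\|_i^2\le\frac{\|w\|_i^2}4+0.32+8n\epsilon+12n\epsilon^2.$$
Now $\|w\|_i^2\le2\|u\|_i^2+8n\epsilon^2$ and $n\epsilon=0.01$. Hence $\|u\|_i^2\le0.8+28n\epsilon^2\le1$. ∎

**Lemma B.6.** *Except on an event of probability at most $nHLe^{-L}$, the following holds whenever every measurement in AUDIT is within its requested accuracy. If $\|z_h-\hat z_h^i\|_i\le1$ for all $i,h$, the audit does not reject. If $\|z_h-\hat z_h^i\|_i>18L$ for some $i,h$, it rejects.*

*Proof.* Fix $(i,h)$ and put $u=z_h-\hat z_h^i\in\mathbb R^i$. This vector is determined before the audit. At level $l$, a flag implies $|u(j)|>2^{-l}$, and a selection with $|u(j)|>3\cdot2^{-l}$ is a flag.

Suppose $\|u\|_i\le1$. There is no flag at level $0$. At level $l\ge1$, at most $4^l$ indices have $|u(j)|>2^{-l}$. The number of selections among them is binomial with mean at most $1$. It reaches $3L$ with probability at most $e^{e-1-3L}\le e^{-L}$.

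Suppose $\|u\|_i>18L$. If some $|u(j)|>3$, level $0$ rejects. Otherwise there is a level $l\ge1$ at which at least $8L4^l$ indices have $|u(j)|>3\cdot2^{-l}$. Indeed, if there were no such level, grouping the entries by size would give
$$\|u\|_i^2\le\sum_{l=1}^{\log_4n}8L4^l(6\cdot2^{-l})^2+n\cdot\frac9n\le288L^2+9<(18L)^2.$$
At that level, the number of selections among those indices is binomial with mean at least $8L$. It is below $3L$ with probability at most $e^{3L-8L(1-1/e)}\le e^{-L}$.

A union bound over $i$, $h$ and $l$ completes the proof. ∎

A trial calls SCALE and SCREEN at most $n$ times each, and MEASURE at most $3n$ times. The exceptional events of the lemmas above thus have total probability at most $20nHLe^{-L}$ per trial. By (3), their total over all trials is at most $20HTe^{-L}\le1/T$. From now on we assume that none of them occurs.

### B.3 Regret bound

**Lemma B.7.** *Consider a warm trial. If model $k$ is valid, the trial does not reject. If model $m$ is valid and the trial does not reject, it returns a pair $(\pi,b')$ with $b'\ge V^*-4\Delta$.*

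*Proof.* In both cases, (4) shows that Lemma B.3 applies to every screening. If model $k$ is valid, its exact candidate survives them all. Lemmas B.5 and B.6 then show that the audit does not reject.

Now let model $m$ be valid, with exact candidate $f^\circ$, and suppose that the trial does not reject. Lemma B.6 gives $\|z_h-\hat z_h^i\|_i\le18L$ for all $i,h$. By (5), $\|z_h-p_{f^\circ,h}\|_i\le2\epsilon\sqrt n\le1$. Also $v_{f^\circ}\ge V^*-\Delta\ge b-\Delta$. Hence $f^\circ\in\mathcal C_i$ at every iteration, and $v_{f_i}\ge V^*-\Delta$. If SCALE ever passes, the claim follows.

Suppose instead that all $n$ iterations are completed. By the definition of $\mathcal C_i$ and (5),
$$\|e_{f_i,h}\|_{i-1}\le19L+18L+1\le38L.\tag{8}$$
By (1) and Lemma B.1, $\sum_h\sigma_{i,h}e_{f_i,h}(i)\ge1$. Together with (6), this gives
$$\sum_he_{f_i,h}(i)^2\ge\frac1{25}.\tag{9}$$

Write $d=d_m$. Among the rows $\mathcal E_h(f,\cdot)$, $f\in\mathcal F_m$, choose a basis of their span with the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, after padding with zeros,
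$$\mathcal E_h(f,\pi)=\langle\theta_{f,h},X_h(\pi)\rangle,\qquad\theta_{f,h}\in[-1,1]^d,\quad X_h(\pi)\in[-2,2]^d.$$
Put
$$x_{j,h}=\frac{X_h(\pi_j)}{c_j\sigma_{j,h}},\qquad A_{i,h}=\frac1dI+\sum_{j<i}x_{j,h}x_{j,h}^\top.$$
By (8), $\theta_{f_i,h}^\top A_{i,h}\theta_{f_i,h}\le1445L^2$. The Cauchy–Schwarz inequality and (9) give $\sum_hx_{i,h}^\top A_{i,h}^{-1}x_{i,h}\ge1/(36125L^2)$. Consequently,
$$\sum_h\ln\frac{\det A_{i+1,h}}{\det A_{i,h}}\ge\ln\Big(1+\sum_hx_{i,h}^\top A_{i,h}^{-1}x_{i,h}\Big)\ge\frac1{40000L^2}.$$
On the other hand, $\|x_{j,h}\|^2\le4dT$ by (3). Bounding the determinant through the trace,
$$\ln\frac{\det A_{n+1,h}}{\det A_{1,h}}\le d\ln(1+4dnT)\le dL.$$
Summing over $i$ and $h$ gives $n\le40000\,dHL^3$, contrary to the choice of $n$. ∎

Define the *price* of an episode as the current level $c$ within SCALE, and as $c_j$ when another routine plays $\pi_j$. Episodes after the last phase have price zero.

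**Lemma B.8.** *The total price of any trial is $O(d_kd_mHL^5/\Delta+d_m^3H^4L^9\lambda)$.*

*Proof.* A call of SCALE has price at most $2L/\Delta$, and a call of SCREEN has price $O(n^2H\lambda)$. MEASURE$(j,\eta)$ has price $O(L/(\eta^2\Delta)+LH)$. The loop therefore has price $O(nd_kL^2/\Delta+n^3H\lambda)$. The audit has price
$$\sum_{l=0}^{\log_4n}n4^{-l}\,O(L4^l/\Delta+LH)=O(nL^2/\Delta+nLH).$$
Substitute $n=O(d_mHL^3)$. ∎

*Proof of Theorem 4.1.* If $\Delta_{m^*}>1$, then $R(T)\le T\le T\Delta_{m^*}$ and there is nothing to prove. Assume otherwise. By Lemma B.1, every returned pair satisfies $b'\le J(\pi)$. Hence $b\le J(\hat\pi)\le V^*$ throughout, and $b$ never decreases.

We claim that in every phase with $\Delta\ge\Delta_{m^*}$, all trials are warm and $k\le m^*$. Initially $V^*-b\le8\Delta$ and $k=1$. Suppose such a phase starts with $V^*-b\le8\Delta$ and $k\le m^*$. All its trials are then warm. By Lemma B.7, a trial with $k=m^*$ does not reject, so $k$ stays at most $m^*$. The phase therefore contains a trial with $m=m^*$ that does not reject. After that trial $V^*-b\le4\Delta$, which is the condition needed for the next phase. This proves the claim.

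The last such phase has $\Delta<2\Delta_{m^*}$, so afterwards $V^*-b\le8\Delta_{m^*}$. Later trials have $\Delta_m\le\Delta<\Delta_{m^*}$, and hence $k\le m<m^*$. Thus $d_k\le d_{m^*}$ in every trial.

By (4) and $J(\hat\pi)\ge b$, the regret of every episode is at most $8\Delta_{m^*}$ plus $15$ times its price. It remains to sum the prices.

For a fixed $m$, there is at most one trial per phase that does not reject, and the values $1/\Delta$ of these trials sum to at most $2/\Delta_m$. There are at most $M$ rejecting trials, each with $1/\Delta\le1/\Delta_m$. The ratio $d_m/\Delta_m$ does not depend on $m$, so the first terms in Lemma B.8 sum to
$$O\Big(Md_{m^*}HL^5\sqrt{T/(MHL^5)}\Big)=O\Big(d_{m^*}\sqrt{MHTL^5}\Big).$$
This is also the order of $8T\Delta_{m^*}$. There are at most $ML$ trials and $\lambda=O(L\ln(e|\mathcal F_M|))$, so the second terms sum to $O(B_M)$. This proves the first bound.

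For the second bound, note that deleting models preserves the validity of those that remain. If model $m^*$ remains, the first bound applies with additive term $O(\sqrt T)$. If it is deleted, then $R(T)\le T<B_{m^*}^2$, whatever policies are played. ∎

## C Proof of Theorem 5.1

Let $\mathcal Q_d$ be the set of $[0,1]$-valued functions that are linear in the first $d$ features. It lies in the supremum-norm unit ball of a space of dimension at most $d$. A maximal $T^{-2}$-separated subset of it is therefore a $T^{-2}$-cover with at most $(1+2T^2)^d$ elements.

Take $d=2^{m-1}$ for $m\le M=\lceil\log_2T\rceil+1$, and choose each of these subsets to extend the previous one. Let $\mathcal F_m$ be the $H$-fold product of the $m$-th subset, and let $d_m=2^{m-1}$. Then $|\mathcal F_m|$ is nondecreasing and $\ln|\mathcal F_m|\le d_mHL$.

We may assume $d_*\le T$. Choose $m^*$ with $d_*\le d_{m^*}<2d_*$. Since $Q_h^*\in\mathcal Q_{d_{m^*}}$, the class $\mathcal F_{m^*}$ contains an exact candidate. For each $f\in\mathcal F_{m^*}$, the function $\mathbb E[\ell_{f,h}\mid s_h,a_h]$ is linear in the first $d_{m^*}$ features. Hence $\mathcal E_h(f,\pi)$ is the inner product of a vector depending on $f$ with the mean of those features under $\pi$. Model $m^*$ is thus valid, and $B_{m^*}=\tilde O(d_*^4H^5)$. The second bound of Theorem 4.1 gives the first claim.

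For the second claim, restrict $\mathcal Q_d$ to functions whose maximum over actions is linear in the first $d$ coordinates of $\psi$. These sets are still nested, and they contain $Q_h^*$ when $d\ge d_*$. Each row $\mathcal E_h(f,\cdot)$ is now a linear combination of $2d+1$ fixed functions of $\pi$: the means of the first $d$ coordinates of $\phi(s_h,a_h)$, the means of the first $d$ coordinates of $\psi(s_{h+1})$, and the mean of $r_h$. The same argument applies with claimed ranks $2d+1$. ∎
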